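# Stegall's principle with polynomial perturbations forces strong regularity

Claude

*Autonomous unpublished manuscript*

This note asks on which sets an optimization problem can be made solvable by adding a small polynomial. All Banach spaces are real, and $C$ denotes a nonempty, closed, bounded and convex subset of a Banach space $X$.

Stegall [12] proved that if $C$ has the Radon-Nikodym property, then every upper semicontinuous function bounded above on $C$ acquires a strong maximum after a suitable arbitrarily small linear perturbation. Finet and Georgiev [6] obtained the same conclusion with $n$-homogeneous polynomials, for each odd $n$. For $n=1$ the hypothesis on $C$ is necessary, as one sees by perturbing indicator functions of closed subsets. For $n>1$ that argument gives only small sets cut out by polynomials, and one may ask how far the hypothesis can be weakened.

We show that it cannot be weakened beyond strong regularity. If $C$ is not strongly regular, there is one Lipschitz function on $C$ which resists the small perturbations of all degrees: the supremum is not even attained. In the classical scale

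$$\text{Radon-Nikodym}\Rightarrow\text{point of continuity}\Rightarrow\text{convex point of continuity}\Rightarrow\text{strong regularity},$$

this is the best necessary condition in every degree $n\ge2$. Indeed, we exhibit a set without the convex point of continuity property on which the principle holds exactly in the degrees $m\geq n$.

Other variational principles impose no such restriction. Ekeland's principle [4] and the smooth principle of [3] both apply to the unit ball of $c_0$, which is not strongly regular.

The closest earlier result we know is due to Dantas, Martín and Perreau [1]. It implies that the unit ball of a space with the Daugavet property has no small nonempty open subsets for the weak polynomial topology. Their proof uses the averaging method of Davie and Gamelin [2], and the Daugavet property keeps the averages large in norm. We also use averaging, but have no such lower estimate. A polynomial version of Bourgain's lemma, recalled below, would give our necessary condition at once. Whether one holds for unit balls is asked in [1], and our proof does without it.

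The sets in our example are not new. Ghoussoub, Maurey and Schachermayer [8] introduced them for the exponent $2$, and López-Pérez and Rueda Zoca [9] for other exponents, as strongly regular sets without the convex point of continuity property. What we add is their behaviour under polynomial perturbations.

We write $P_n(X)$ for the space of continuous $n$-homogeneous polynomials on $X$, normed by the supremum on the unit ball. A *polynomial* is a finite sum of continuous homogeneous polynomials, constants included.

**Definition 1** *For $f:C\to\mathbf R$ bounded above and $\alpha>0$, put*
$$S(f,\alpha)=\{x\in C: f(x)\ge \sup f(C)-\alpha\}.$$
*A maximum point of $f$ is strong if every maximizing sequence converges to it in norm. We say that $C$ satisfies the principle in degree $n$ if, for every upper semicontinuous $f:C\to\mathbf R$ bounded above, $f+\varphi$ has a strong maximum for all $\varphi$ in a dense $G_\delta$ subset of $P_n(X)$.*

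The *slices* of $C$ are the sets $S(x^*,\alpha)$ with $x^*\in X^*$.

**Definition 2** *The set $C$ is strongly regular if each nonempty closed convex $D\subset C$ has convex combinations $\sum_{i=1}^N\lambda_iS_i$ of its slices with arbitrarily small diameter. It has the convex point of continuity property if each such $D$ has nonempty relatively weakly open subsets of arbitrarily small diameter. It has the Krein-Milman property if each such $D$ has an extreme point.*

**Theorem 3** *Suppose that $C$ is not strongly regular. Then there are a Lipschitz function $f:C\to\mathbf R$ and a nonempty closed set $F\subset C$ such that:*

*(a) for no polynomial $\varphi$ does $f+\varphi$ attain its supremum over $F$;*

*(b) for no polynomial $\varphi$ which is $1$-Lipschitz on $C$ does $f+\varphi$ attain its supremum over $C$.*

*Consequently, a closed bounded convex set which satisfies the principle in some degree is strongly regular.*

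Schachermayer [11] proved that a strongly regular closed bounded convex set with the Krein-Milman property has the Radon-Nikodym property. Conversely, the Radon-Nikodym property implies the Krein-Milman property. Together with [6], Theorem 3 therefore gives a characterization.

**Corollary 4** *Let $n$ be odd. Then $C$ has the Radon-Nikodym property if and only if it has the Krein-Milman property and satisfies the principle in degree $n$.*

**Theorem 5** *For every integer $n\ge2$ there is a closed bounded convex set $C_n$ in the $c_0$-sum of countably many copies of $\ell_n$ which fails the convex point of continuity property, and which satisfies the principle in degree $m$ if and only if $m\ge n$.*

On any Banach space, let $\tau_j$ be the topology generated by the polynomials of degree at most $j$. Let $\tau$ be the weak polynomial topology, generated by all polynomials. Subsets carry the relative topologies. On $X^N$ we use the maximum norm and the polynomials of the space $X^N$, so $\tau_j$ need not be a product topology when $j\geq2$.

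For a nonempty bounded convex set $D\subset X$ and a fixed $\rho>0$, consider the following condition.

$(H_j)$ *For every $N$, all $\lambda_1,\dots,\lambda_N\ge0$ with sum $1$, every nonempty $\tau_j$-open $W\subset D^N$ and every $z\in X$, some $y\in W$ satisfies $\|\sum_i\lambda_iy_i-z\|>\rho$.*

The proof of Theorem 3 is an induction on $j$, contained in the next two lemmas. The first uses two known facts. By Bourgain's lemma [7, Lemma II.1], every nonempty relatively weakly open subset of a closed bounded convex set contains a convex combination of slices. By Kaplansky's theorem (see [5]), a point in the weak closure of a subset of a Banach space lies in the weak closure of a countable part of it.

**Lemma 6** *If $C$ is not strongly regular, then some nonempty separable closed convex set $D\subset C$ satisfies $(H_1)$ for some $\rho>0$.*

**Proof.** By Bourgain's lemma there are a nonempty closed convex $D_0\subset C$ and $\rho>0$ such that every convex combination of nonempty weakly open subsets of $D_0$ has diameter greater than $6\rho$. Hence, for any weights $\lambda_i$, each $y\in D_0^N$ lies in the weak closure of
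$$\Big\{y'\in D_0^N:\Big\|\sum_i\lambda_i(y_i'-y_i)\Big\|>3\rho\Big\},$$
and so in the weak closure of a countable subset $\Gamma(y,\lambda)$ of this set.

Starting from one point, we obtain in countably many steps a countable set $D_1\subset D_0$ with two properties. It is stable under rational convex combinations, and $\Gamma(y,\lambda)\subset D_1^N$ for all $N$, all $y\in D_1^N$ and all rational weights $\lambda$. Let $D$ be its norm closure.

A nonempty weakly open $W\subset D^N$ contains a point $y\in D_1^N$. Given any weights, we approximate them by rational ones and find $y'\in W$ with $\|\sum_i\lambda_i(y'_i-y_i)\|>2\rho$. For each $z$, one of $y,y'$ is as required. The lemma is proved.

**Lemma 7** *Let $D$ be a nonempty bounded convex set such that*

$(*)$ *every nonempty $\tau$-open subset of $D$ contains nonempty $\tau$-open subsets of arbitrarily small diameter.*

*If $j\ge1$ and $D$ satisfies $(H_j)$, then $D$ satisfies $(H_{j+1})$ with the same $\rho$.*

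The idea is to construct a random walk which moves only rarely. The rate is chosen so that $j$ independent copies of the walk move simultaneously many times, while $j+1$ copies almost never do.

**Proof.** Suppose that $(H_{j+1})$ fails for some $N,\lambda,W,z$. Writing $u(y)=\sum_i\lambda_iy_i$, we have $\|u(y)-z\|\le\rho$ on $W$.

Identify $D^N$ with $K=D^N\times\{1\}$ in $E=X^N\times\mathbf R$. On $K$, each polynomial of degree at most $q$ has the form $B(y^q):=B(y,\dots,y)$ for a continuous symmetric $q$-linear form $B$ on $E$. Let $M$ bound the diameter of $K$. We write $|\cdot|$ for the $\ell_1$-norm on any $\mathbf R^r$.

*Step 1. Choice of the constants.* Since $W$ is nonempty and $\tau_{j+1}$-open, there is a continuous symmetric $(j+1)$-linear map $A=(A_1,\dots,A_r):E^{j+1}\to\mathbf R^r$ such that
$$O:=\{y\in K:|A(y^{j+1})|<1\}\ne\emptyset,\qquad \{y\in K:|A(y^{j+1})|<4\}\subset W .$$
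Choose $\kappa>0$ with
$$\sum_{c=1}^r\|A_c(w_1,\dots,w_j,\cdot)\|_{E^*}\le\kappa\qquad(w_1,\dots,w_j\in K).$$

The set $O$ contains a nonempty $\tau$-open set $V$ of diameter at most $1/\kappa$. To see this, take a point of $O$ and freeze all its coordinates except the first. The corresponding section of $O$ is $\tau$-open in $D$, so by $(*)$ it contains a nonempty $\tau$-open set $V_1$ of diameter at most $1/\kappa$. Move the first coordinate into $V_1$, and treat the other coordinates in turn. Then $V=O\cap(V_1\times\dots\times V_N)$ is as required.

Fix $x\in V$. There are $q\ge j+1$ and a continuous symmetric $q$-linear map $B$ on $E$, with values in some $\mathbf R^{r'}$, such that
$$\{y\in K:|B(y^q)-B(x^q)|<1\}\subset V.$$
Let $\beta$ bound $|B(w_1,\dots,w_q)-B(x^q)|$ on $K^q$, and choose an integer $\nu\geq1$ with $\beta q^2/\nu\le1/4$. For small $p\in(0,1)$, the integer $L=\lceil p^{-j-1/2}\rceil$ satisfies
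$$Lp^j>2\kappa\nu M,\qquad \beta\,2^q(Lp^{j+1}+qp^j)\le\tfrac14. \tag{1}$$
Fix such $p$ and $L$, and put $\eta=\frac14(L+1)^{-q}$.

*Step 2. The random walk.* Let $\omega=(\omega_1,\dots,\omega_L)$ have independent coordinates, equal to $1$ with probability $p$ and to $0$ otherwise. We shall construct $E$-valued functions $d_l=d_l(\omega_1,\dots,\omega_{l-1})$ for $1\le l\le L$, and put
$$Y_0=x,\qquad Y_l=Y_{l-1}+\omega_ld_l .$$

Label $x$ with rank $0$, and label each convex combination of values of $d_l$ with rank $l$. Call a term $A(\xi_1,\dots,\xi_{j+1})$ or $B(\xi_1,\dots,\xi_q)$ with labelled arguments *negligible* if the highest rank among its arguments is positive and occurs at most $j$ times. We require:

(i) $Y_{l-1}+d_l$ takes its values in $K$, and hence so does $Y_l$;

(ii) $\mathbb E(Y_{l-1}+d_l)\notin W$;

(iii) every negligible term has norm at most $\eta$.

By multilinearity, it suffices to ensure (iii) when the arguments are $x$ or actual values of the $d_l$.

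Suppose that $d_1,\dots,d_{l-1}$ have been chosen, and let $\Omega=\{0,1\}^{l-1}$. Regard $Y_{l-1}$ as a point of $K^\Omega=D^{N2^{l-1}}$. Consider the set of $Y'\in K^\Omega$ for which, with $d_l=Y'-Y_{l-1}$, all negligible terms of highest rank $l$ formed from $x$ and actual values have norm less than $\eta$.

There are finitely many such terms. The coordinates of each are polynomials in $Y'$ of degree at most $j$ which vanish at $Y'=Y_{l-1}$. The set is therefore nonempty and $\tau_j$-open. By $(H_j)$ with the weights $\mathbb P(\{s\})\lambda_i$, where $s\in\Omega$ and $i\le N$, it contains $Y'$ with $\|u(\mathbb EY')-z\|>\rho$. Then $\mathbb EY'\notin W$, which completes the construction.

By (iii), a sum of at most $(L+1)^q$ negligible terms with coefficients in $[0,1]$ has norm at most $1/4$. Put
$$e_l=\mathbb Ed_l,\qquad b_l=\mathbb EY_{l-1}=x+p\sum_{k<l}e_k ,$$
and note that $\|e_l\|\le M$.

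*Step 3. Long averages of the $e_l$ are small.* We claim that each $b_l$ belongs to $V$, and that so do
$$\frac1{\#\Lambda}\sum_{l\in\Lambda}b_l\qquad\text{and}\qquad\frac1{\#\Lambda}\sum_{l\in\Lambda}(b_l+e_l)$$
for every $\Lambda\subset\{1,\dots,L\}$ with $\#\Lambda\ge\nu$.

Let $a$ be uniformly distributed on $\Lambda$ and independent of $\omega$. The three points in question are the expectations of $Z=Y_{l-1}$, $Z=Y_{a-1}$ and $Z=Y_{a-1}+d_a$. In each case $Z$ takes values in $K$ and has the form $x+\sum_{k\in J}d_k$. The random set $J$ consists of indices $k$ with $\omega_k=1$, together with $a$ in the third case.

Take $q$ independent copies of these objects, marked by superscripts. Let $G$ be the event that some index lies in at least $j+1$ of the sets $J^1,\dots,J^q$. If $G$ occurs, then so does one of the following events, the last two being needed only in the third case.

- For some $k$, we have $\omega^i_k=1$ for $j+1$ values of $i$. This has probability at most $2^qLp^{j+1}$.
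- Two of $a^1,\dots,a^q$ coincide. This has probability at most $q^2/\nu$.
- For some $k\in\{a^1,\dots,a^q\}$, we have $\omega_k^i=1$ for $j$ values of $i$. This has probability at most $q2^qp^j$.

Hence $\beta\,\mathbb P(G)\le1/2$. Outside $G$, all terms in the expansion of $B(Z^1,\dots,Z^q)$ other than $B(x^q)$ are negligible. By independence,
$$|B((\mathbb EZ)^q)-B(x^q)|=|\mathbb EB(Z^1,\dots,Z^q)-B(x^q)|\le\tfrac14+\beta\,\mathbb P(G)<1 .$$
So $\mathbb EZ\in V$, and the claim follows.

Subtracting the two averages gives $\|\sum_{l\in\Lambda}e_l\|\le\#\Lambda/\kappa$ when $\#\Lambda\ge\nu$. For smaller $\Lambda$ this norm is at most $\nu M$. Splitting $\Lambda$ according to the sign of $\phi(e_l)$, we obtain
$$\sum_{l\in\Lambda}|\phi(e_l)|\le\|\phi\|\Big(\frac{\#\Lambda}{\kappa}+2\nu M\Big)\qquad(\phi\in E^*,\ \Lambda\subset\{1,\dots,L\}). \tag{2}$$

*Step 4. Each $e_l$ is detected by $A$.* By (ii), $|A((b_l+e_l)^{j+1})|\ge4$. Since $b_l\in V\subset O$, we also have $|A(b_l^{j+1})|<1$. The difference
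$$A((b_l+e_l)^{j+1})-A(b_l^{j+1})-A(e_l^{j+1})$$
expands into terms in which the highest rank $l$ occurs between $1$ and $j$ times. Its norm is therefore at most $1/4$, and
$$|A(e_l^{j+1})|\ge\tfrac{11}4 . \tag{3}$$

*Step 5. The contradiction.* Take $j$ independent copies $\omega^1,\dots,\omega^j$ of $\omega$. Define a random linear map and a random set by
$$\Phi=A\big(Y_L(\omega^1),\dots,Y_L(\omega^j),\,\cdot\,\big),\qquad \Lambda=\{l:\omega^1_l=\dots=\omega^j_l=1\}.$$
Applying (2) pointwise to the coordinates of $\Phi$, and using $\mathbb E\,\#\Lambda=Lp^j$, we get
$$\mathbb E\sum_{l\in\Lambda}|\Phi(e_l)|\le Lp^j+2\kappa\nu M. \tag{4}$$

Now let $l\in\Lambda$ and expand $\Phi(e_l)$. The last argument has rank $l$, so any higher rank occurs at most $j$ times. Thus all terms are negligible except $A(d_l(\omega^1),\dots,d_l(\omega^j),e_l)$. This term depends only on the coordinates before $l$. It is therefore independent of the event $\{l\in\Lambda\}$, and its expectation is $A(e_l^{j+1})$. By (3),
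$$\mathbb E\big(\mathbf 1_{\{l\in\Lambda\}}|\Phi(e_l)|\big)\ge p^j\big(|A(e_l^{j+1})|-\tfrac14\big)\ge2p^j .$$
Summing over $l$ and comparing with (4) gives $Lp^j\le2\kappa\nu M$, contrary to (1). The lemma is proved.

**Proof of Theorem 3.** Take $D$ and $\rho$ from Lemma 6. If $D$ satisfied $(*)$, Lemma 7 would give $(H_j)$ for all $j$. But $(*)$ also gives a nonempty $\tau$-open subset of $D$ of diameter at most $\rho$, and this contains a nonempty $\tau_j$-open set for some $j$. That contradicts $(H_j)$ with $N=1$.

So $(*)$ fails. There are a nonempty $\tau$-open $U\subset D$ and $r>0$ such that every nonempty $\tau$-open subset of $U$ has diameter greater than $2r$. Closed balls are weakly closed, hence $\tau$-closed. Removing a closed ball of radius $r$ from a nonempty $\tau$-open subset of $U$ therefore leaves a nonempty $\tau$-open set. By iteration, the same holds for finitely many such balls.

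Let $F$ be the norm closure of $U$, and let $(z_i)_{i\ge1}$ be norm dense in $F$. Put
$$g(x)=\sum_{i\ge1}2^{-i}\max\{0,\,r-\|x-z_i\|\},\qquad f(x)=-g(x)-2\,\mathrm{dist}(x,F).$$
Then $f$ is Lipschitz and $g>0$ on $F$.

Let $\varphi$ be a polynomial and $s=\sup\varphi(F)=\sup\varphi(U)$. For each $k$, the nonempty $\tau$-open set $\{x\in U:\varphi(x)>s-1/k\}$ contains a point at distance more than $r$ from each of $z_1,\dots,z_k$. At this point $g\le r2^{-k}$. Hence $\sup(f+\varphi)(F)=s$, while $f+\varphi<s$ everywhere on $F$. This proves (a).

If $\varphi$ is $1$-Lipschitz on $C$ and $x\in C\setminus F$, then $\varphi(x)\le s+\mathrm{dist}(x,F)$. Thus $(f+\varphi)(x)\le s-\mathrm{dist}(x,F)<s$, which proves (b).

Finally, since $C$ is bounded, the polarization formula shows that all $\varphi$ in some neighbourhood of $0$ in $P_n(X)$ are $1$-Lipschitz on $C$. So the principle fails in every degree $n$, and the theorem is proved.

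We turn to the example. Fix $n\ge2$. Let $T$ be the tree of finite sequences of positive integers, with root $\emptyset$. Write $|t|$ for the length of $t$, and $ti$ for $t$ followed by $i$. For $x:T\to\mathbf R$ put
$$\sigma_k(x)=\sum_{|t|=k}|x(t)|^n,\qquad \|x\|=\sup_{k\ge0}\sigma_k(x)^{1/n}.$$
Let $X_n$ be the space of those $x$ with $\|x\|<\infty$ and $\sigma_k(x)\to0$. It is isomorphic to the $c_0$-sum of countably many copies of $\ell_n$. Following [8] and [9], put
$$C_n=\Big\{x\in X_n:\ x\ge0,\ \ x(\emptyset)=1,\ \ \Big(\sum_i x(ti)^n\Big)^{1/n}\le x(t)\ \text{ for all } t\in T\Big\}.$$
This is a closed convex subset of the unit ball. For $x\in C_n$, the sequence $\sigma_k(x)$ is nonincreasing and tends to $0$.

**Lemma 8** *Every nonempty $\tau_{n-1}$-open subset of $C_n$ has diameter at least $1$.*

**Proof.** Restriction to finite subtrees shows that the finitely supported points are norm dense in $C_n$. Let $x$ be such a point in the given open set. Choose $k$ larger than the lengths of all nodes in the support of $x$, and $i_0$ larger than all their entries. Put
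$$c_t=\Big(x(t)^n-\sum_ix(ti)^n\Big)^{1/n}.$$
By telescoping, $\sum_tc_t^n=1$.

For $i\ge i_0$, define $h_i$ as follows. For each $t$ in the support of $x$, it takes the value $c_t$ at the nodes $ti,tii,\dots$ of length at most $k$. Elsewhere it vanishes. All these nodes are distinct and lie outside the support of $x$, and $x+h_i\in C_n$.

The $h_i$ have disjoint supports, $\sigma_k(h_i)=1$, and $\sigma_l(h_i)\le1$ for all $l$. Hence $(h_i)$ is isometrically equivalent to the unit vector basis of $\ell_n$. By a theorem of Pełczyński [10], every polynomial of degree less than $n$ on $\ell_n$ is weakly sequentially continuous. It follows that $x+h_i\to x$ in $\tau_{n-1}$. As $\|h_i\|=1$, the lemma is proved.

**Lemma 9** *Let $m\ge n$, let $f:C_n\to\mathbf R$ be bounded above, and let $\varepsilon>0$. There are $\varphi\in P_m(X_n)$ with $\|\varphi\|\le2\varepsilon$ and $\alpha>0$ such that $\operatorname{diam}S(f+\varphi,\alpha)\le4\varepsilon$.*

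**Proof.** We use the following observation twice. Suppose that $g$ is bounded above, $\psi\ge0$ on $C_n$, and some $x\in S(g,\theta)$ satisfies $\psi(x)\le\theta$. Then
$$S(g-\psi,\theta)\subset S(g,3\theta)\cap\{\psi\le3\theta\}, \tag{5}$$
because each $y$ in the left side satisfies $g(y)-\psi(y)\ge\sup g(C_n)-3\theta$.

First we control the high levels. Put $\theta=\varepsilon^{n+1}/3$. Choose a point of $S(f,\theta)$, and then $k\geq1$ such that $\varepsilon\sigma_k\le\theta$ at this point. The polynomial
$$Q(y)=y(\emptyset)^{m-n}\sum_{|t|=k}y(t)^n$$
belongs to $P_m(X_n)$, has norm at most $1$, and equals $\sigma_k$ on $C_n$. Put $g=f-\varepsilon Q$. By (5) and monotonicity,
$$\sigma_l(y)\le\varepsilon^n\qquad(y\in S(g,\theta),\ l\ge k). \tag{6}$$

Next we control the low levels. Put $\delta=\varepsilon/(2nk)$ and $\alpha=\frac13\min\{\theta,\delta\varepsilon^n\}$. Choose $x\in S(g,\alpha)$ and define
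$$R(y)=\sum_{|t|<k}\Big(y(\emptyset)^{m-n}y(t)^n-n\,x(t)^{n-1}y(\emptyset)^{m-1}y(t)+(n-1)\,x(t)^ny(\emptyset)^m\Big).$$
By Hölder's inequality, $R\in P_m(X_n)$ and $\|R\|\le2nk$. Also $R(x)=0$. For $a,b\ge0$ we have
$$b^n-na^{n-1}b+(n-1)a^n=(b-a)^2\sum_{i=0}^{n-2}(i+1)a^ib^{n-2-i}\ge|b-a|^n ,$$
so $R(y)\ge\sum_{l<k}\sigma_l(y-x)$ on $C_n$.

By (5), every $y\in S(g-\delta R,\alpha)$ lies in $S(g,\theta)$ and satisfies $R(y)\le\varepsilon^n$. Together with (6), applied to $x$ and $y$, this gives $\|y-x\|\le2\varepsilon$. Take $\varphi=-\varepsilon Q-\delta R$. The lemma is proved.

**Proof of Theorem 5.** Weakly open sets are $\tau_{n-1}$-open, so by Lemma 8 the set $C_n$ fails the convex point of continuity property. The same lemma shows that no polynomial of degree $m<n$ has a strong maximum on $C_n$. Thus the principle fails in these degrees, already for $f=0$.

For $m\ge n$ we conclude by the category argument used in [6]. Let $f$ be upper semicontinuous and bounded above, and put
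$$G_i=\{\varphi\in P_m(X_n):\operatorname{diam}S(f+\varphi,\alpha)<1/i\ \text{ for some }\alpha>0\}.$$
Lemma 9, applied to the functions $f+\varphi$, shows that $G_i$ is dense. It is open because $S(f+\varphi',\alpha/3)\subset S(f+\varphi,\alpha)$ whenever $\|\varphi'-\varphi\|\le\alpha/3$. By Baire's theorem, $\bigcap_iG_i$ is a dense $G_\delta$ set.

For $\varphi$ in this set, the nonempty closed sets $S(f+\varphi,\alpha)$ are nested, and their diameters tend to $0$ with $\alpha$. Their common point is a strong maximum of $f+\varphi$. The theorem is proved.

Three remarks conclude the note. First, the proof of (a) and (b) in Theorem 3 applies to every bounded $\tau$-continuous function $\varphi$ on $C$, in particular to uniform limits of polynomials. Second, the obstruction to even degrees noted in [6] comes from the symmetry $\varphi(-x)=\varphi(x)$, and it is absent from Theorem 5 because $C_n$ lies in the hyperplane $x(\emptyset)=1$. Third, strong regularity is necessary but not sufficient in any given degree $m$: the set $C_{m+1}$ is strongly regular by Theorems 3 and 5, and it fails the principle in degree $m$.
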